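# An Exact Lipschitz Criterion for Matrix Safety Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters built from matrix control barrier functions are computed by semidefinite programming (CBF-SDP). They are continuous, but the question of when they are Lipschitz was left open. For locally Lipschitz and strictly feasible data, we prove that the filter is locally Lipschitz, jointly in the state and an additive offset of the matrix inequality, if and only if a constant rank condition holds on certain staircase-shaped sets of matrix entries. For semialgebraic data and almost every offset, the same condition characterizes Lipschitz continuity in the state alone.

The condition is strictly weaker than constraint nondegeneracy. For a single matrix inequality, however, it holds for all desired controllers only if every feasible input is nondegenerate or there is effectively one input. We also show that the exponential CBF-SDP with smooth data is not Lipschitz, for all large gains, when the desired controller pushes out through a transversal corner of multiplicity $\kappa$, at least two inputs act independently there, and the system has fewer than $\kappa(\kappa+1)/2$ inputs.

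## I. Introduction

A safety filter is one component of a feedback loop, so its regularity matters along with the constraint it enforces. Local Lipschitz continuity gives unique trajectories and bounds the effect of estimation errors on the input. It is a standing assumption in the classical theory of control barrier functions (CBFs) [1].

Ong, Xu, Bena, Jabbari, and Ames [2] introduced *matrix control barrier functions* (MCBFs), which handle nonsmooth safe sets through a linear matrix inequality (LMI) on the input. They proved that the resulting CBF-SDP is continuous and left conditions for Lipschitz continuity as an open problem. The framework has since been extended to nested logic [3], high relative degree [4], and optimal decay [5].

The scalar theory is well developed and is reviewed in [6]. Robinson [7] showed that Slater's condition does not make the solution of a parametric quadratic program Lipschitz. Adding Janin's constant rank condition [8] does [9], [10], even when the active gradients are dependent. Klatte and Kummer [11] characterized Lipschitz stability for scalar constraints without assuming independence.

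For matrix inequalities, the standard hypothesis is constraint nondegeneracy [12], [13]. Together with a second-order condition, it characterizes Lipschitz behavior of the primal-dual pair [13], [14]. It also underlies the full stability criterion for semidefinite programs in [15] and the recent Lipschitz theorem for matrix-constrained safe gradient flows in [16]. A controller, however, uses only the primal solution. Moreover, nondegeneracy needs at least $\kappa(\kappa+1)/2$ inputs when $\kappa$ eigenvalues vanish together, so it can be impossible at the corners that motivate MCBFs. Constant rank conditions for semidefinite programs were introduced in [17], [18] to obtain optimality conditions and convergence of algorithms. We know of no earlier rank condition that characterizes Lipschitz continuity of the primal solution.

**Statement of Contributions:** This paper gives such a condition for the unmodified CBF-SDP. The data are locally Lipschitz and strictly feasible throughout.

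- Theorem 1 shows that a *staircase rank condition* is necessary and sufficient for the filter to be Lipschitz jointly in the state and an offset of the LMI. It covers the semidefinite, indefinite, and general filters of [2], with any additional scalar or LMI constraints.
- Theorem 2 shows that, for semialgebraic data and almost every offset, the condition is also necessary for Lipschitz continuity in the state alone.
- Theorem 3 treats a single LMI with more than one effective input. The condition then holds for all desired controllers exactly when every feasible input is nondegenerate.
- Theorem 4 shows that, at large gains, the filter is not Lipschitz in the state near a transversal corner with too few inputs (but at least two), if the desired controller pushes outward there. No offset is involved.

Our proof of sufficiency draws on the analysis of scaled projections and layered least squares in linear programming [19], [20]. The new ingredient is that the layers arising from a matrix inequality are staircases in a rotating basis, and that every admissible staircase occurs.

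## II. Background on Matrix Safety Filters

### A. Notation

We write $[p]=\{1,\dots,p\}$, $\mathbb S^p$ for the real symmetric $p\times p$ matrices, and $X\cdot Y$ for the Frobenius product. Norms are Euclidean or Frobenius. We use Finsler's lemma in the following form: if $P\succeq0$ and $M$ is positive definite on $\ker P$, then $M+cP\succ0$ for all large $c$.

### B. The CBF-SDP

Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,$$
and the set $\mathcal C=\{x\mid H(x)\succeq0\}$, where $H:\mathbb R^n\to\mathbb S^p$ is continuously differentiable. Let $\dot H(x,u)=DH(x)[f(x)+g(x)u]$.

**Definition 1** *(Exponential MCBF [2]).* The function $H$ is an exponential MCBF with gain $c>0$ if each $x\in\mathcal C$ admits an input with $\dot H(x,u)+cH(x)\succ0$.

The associated filter projects a desired input $k_{\rm d}(x)$ onto the solutions of $\dot H(x,u)+cH(x)\succeq0$. It is the case $W=0$ of
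$$
\begin{aligned}
k(x,W)=\operatorname*{argmin}_{u\in\mathbb R^m}\quad&\tfrac12\|u-k_{\rm d}(x)\|^2\\
\text{s.t.}\quad&S:=A(x)+W+\mathcal B(x)u\succeq0,
\end{aligned}\tag{1}
$$
where $\mathcal B(x)u=\sum_{l}u_lB_l(x)$, $B_l=L_{g_l}H$, and $A=L_fH+cH$. The adjoint is $\mathcal B(x)^*Z=(B_l(x)\cdot Z)_{l\in[m]}$. The symmetric *offset* $W$ represents a safety margin or a model error. Here it amounts to replacing $H$ by $H+W/c$.

From now on, $A$, $\mathcal B$, and $k_{\rm d}$ are arbitrary locally Lipschitz maps. This includes the indefinite and general filters of [2], which change only $A$, whenever $f$, $g$, $DH$, and the class-$\mathcal K$ function are locally Lipschitz.

Several constraints may be stacked as diagonal blocks, with scalar constraints forming blocks of size one. In that case:

- offsets, multipliers, and orthogonal matrices are block diagonal;
- index pairs range within blocks;
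- eigenvalues are ordered, and ranks and nullities are counted, block by block;
- $p$ is the total size.

We display the indices of one block. Results hold for any block partition unless they specify a single block.

### C. Multipliers and Nondegeneracy

Let $\Omega$ be the open set of pairs $(x,W)$ for which some input gives $S\succ0$. On $\Omega$, we have $u=k(x,W)$ if and only if there is a *multiplier* $Z$ with
$$S\succeq0,\qquad Z\succeq0,\qquad SZ=0,\qquad u=k_{\rm d}(x)+\mathcal B(x)^*Z.\tag{2}$$
Multipliers need not be unique. A feasible input is *nondegenerate* if $Y=0$ is the only symmetric matrix with $SY=0$ and $\mathcal B(x)^*Y=0$.

Let the columns of $N$ be an orthonormal basis of $\ker S$, let $\kappa$ be their number, and put
$$\mathcal L=\{N^\top(\mathcal B(x)v)N\mid v\in\mathbb R^m\}.\tag{3}$$
For a single block, nondegeneracy means $\mathcal L=\mathbb S^\kappa$. If $\kappa\ge1$, then $\mathcal L$ contains a positive definite matrix: take $v=u^\circ-u$ with $u^\circ$ strictly feasible.

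**Definition 2** *(Stably Lipschitz Filter).* The filter is **stably Lipschitz** at $(x_0,W_0)\in\Omega$ if $k$ is Lipschitz in $(x,W)$ on a neighborhood of this point.

## III. Staircase Rank Condition

A small example shows what a criterion has to detect. Take
$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_2-x_3,\qquad H(x)=\begin{bmatrix}x_1&x_3\\x_3&x_2\end{bmatrix},\tag{4}$$
with gain $c=1$ and $k_{\rm d}(x)=-(x_1+a_1,\,x_2+a_2)$. In the variables $s_i=u_i+x_i$, the filter minimizes $(s_1+a_1)^2+(s_2+a_2)^2$ subject to $s_1,s_2\ge0$ and $s_1s_2\ge x_2^2$.

For $a=(1,1)$, the solution is $s_1=s_2=|x_2|$, which is Lipschitz. For $a=(1,0)$, the optimality conditions give $s_1s_2=x_2^2$ and $s_1(s_1+1)=s_2^2$. Hence $s_2^3=(1+s_1)x_2^2$, so
$$s_2=|x_2|^{2/3}(1+o(1))\quad\text{as }x_2\to0.\tag{5}$$
In both cases $\mathcal B$ is constant and the optimal input is degenerate at $x_2=0$. A criterion must therefore involve the multipliers.

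For an orthogonal matrix $Q=[q_1,\dots,q_p]$, define
$$b_{ij}(x,Q)=\big(q_i^\top B_l(x)q_j\big)_{l\in[m]}\in\mathbb R^m.$$
This is the input gradient of the $(i,j)$ entry of $Q^\top SQ$.

A **staircase** is a symmetric set $E\subseteq[p]^2$ that is closed under decreasing either index. Equivalently, $E=\{(i,j)\mid j\le\ell_i\}$ is symmetric, with row lengths $\ell_1\ge\dots\ge\ell_p\ge0$. With several blocks, $E$ is a union of one staircase per block. We set
$$\operatorname{rk}(x,Q,E)=\dim\operatorname{span}\{b_{ij}(x,Q)\mid(i,j)\in E\}.$$

**Definition 3** *(Staircase Rank Condition).* Let $S_0$ be the constraint matrix at the optimal input for $(x_0,W_0)\in\Omega$, and let $\kappa$ be its nullity. A pair $(Q_0,E)$ is **admissible** if there is a multiplier $Z_0$, of rank $r$, such that:

1. $Q_0$ is orthogonal and diagonalizes both $Z_0$ and $S_0$;
2. its first $r$ columns span the range of $Z_0$, and its first $\kappa$ columns span $\ker S_0$;
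3. $E$ is a staircase with $[r]^2\subseteq E\subseteq[\kappa]^2$ and $\ell_1=\dots=\ell_r$.

The **staircase rank condition** holds at $(x_0,W_0)$ if, for every admissible pair, $\operatorname{rk}(x,Q,E)$ is constant for $x$ near $x_0$ and orthogonal $Q$ near $Q_0$.

Nondegeneracy says that the vectors $b_{ij}$ with $i\le j\le\kappa$ are linearly independent, so it implies this condition.

**Theorem 1** *(Exact Lipschitz Criterion).* *Consider the filter (1) with locally Lipschitz data, and let $(x_0,W_0)\in\Omega$. The filter is stably Lipschitz at $(x_0,W_0)$ if and only if the staircase rank condition holds there.*

The next two subsections prove the two implications.

### A. Sufficiency

For $(x,W)\in\Omega$ and $\mu>0$, let $u_\mu(x,W)$ be the unique minimizer of $\frac12\|u-k_{\rm d}(x)\|^2-\mu\log\det S$ over $S\succ0$. It satisfies
$$u_\mu=k_{\rm d}+\mathcal B^*Z,\qquad Z=\mu S^{-1}.\tag{6}$$

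**Lemma 1** *(Barrier Approximation).* *If $(x,W,\mu)\to(x_0,W_0,0)$ with $(x_0,W_0)\in\Omega$, then $u_\mu(x,W)\to k(x_0,W_0)$. The matrices $Z$ stay bounded, and their limit points are multipliers. In particular, $k$ is continuous on $\Omega$.*

*Proof.* Choose an input $u^\circ$ whose constraint matrix satisfies $S^\circ\succeq\gamma I$ near $(x_0,W_0)$, with $\gamma>0$. By (6), $Z\cdot S^\circ=\mu p+(u_\mu-k_{\rm d})^\top(u^\circ-u_\mu)$. Therefore
$$\gamma\operatorname{tr}Z+\|u_\mu-k_{\rm d}\|^2\le\mu p+\|u_\mu-k_{\rm d}\|\,\|u^\circ-k_{\rm d}\|.$$
Thus $u_\mu$ and $Z$ are bounded. Every limit point satisfies (2), and the minimizer of (1) is unique. For continuity, choose $\mu\to0$ along a given convergent sequence $(x,W)$ so fast that $u_\mu(x,W)-k(x,W)\to0$. ∎

*Proof of sufficiency in Theorem 1.* By the implicit function theorem, $u_\mu$ is a smooth function of the data $(A+W,\mathcal B,k_{\rm d})$. We show that its derivative is bounded, uniformly over small $\mu$ and over the data arising from $(x,W)$ in a ball about $(x_0,W_0)$. The data are Lipschitz in $(x,W)$, so the maps $u_\mu$ then have a common Lipschitz constant on that ball. By Lemma 1, so does $k$.

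*Step 1: The derivative.* Write $S=Q\operatorname{diag}(s_1,\dots,s_p)Q^\top$ with $s_1\le\dots\le s_p$. Set
$$z_i=\frac{\mu}{s_i},\qquad w_{ij}=\frac{\mu}{s_is_j}=\frac{z_i}{s_j}=\frac{z_iz_j}{\mu}.$$
Let primes denote a variation of the data and the induced variation $u'$ of $u_\mu$. Differentiating (6) gives
$$u'+\sum_{i,j}w_{ij}\,b_{ij}\big(b_{ij}^\top u'+y_{ij}\big)=e,\tag{7}$$
where $y_{ij}=q_i^\top(A'+W'+\mathcal B'u_\mu)q_j$ and $e=k_{\rm d}'+(\mathcal B')^*Z$.

Suppose the derivative is unbounded along a sequence $(x,W,\mu)\to(x_0,W_0,0)$. We can then choose variations of the data that tend to zero while $\|u'\|=1$. By Lemma 1, $y_{ij}\to0$ and $e\to0$.

Pass to a subsequence on which $u'\to\xi$, $Q\to Q_0$, and $Z\to Z_0$, and on which all weights $w_{ij}$ and all their ratios converge in $[0,\infty]$. Then $\|\xi\|=1$, and $Q_0,Z_0$ satisfy items 1 and 2 of Definition 3. Write $\bar b_{ij}=b_{ij}(x_0,Q_0)$.

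*Step 2: The layers are admissible.* Group the pairs with $w_{ij}\to\infty$ into classes, placing two pairs together when the ratio of their weights has a finite positive limit. Order the classes from fastest to slowest growth, and let $E_l$ be the union of the first $l$. This gives
$$\emptyset=E_0\subset E_1\subset\dots\subset E_L.$$
For $l\ge1$, the pair $(Q_0,E_l)$ is admissible:

- The weights are symmetric and nonincreasing in each index, so $E_l$ is a staircase.
- For $j>\kappa$, the weight $z_i/s_j$ is bounded. Hence $E_l\subseteq[\kappa]^2$.
- All weights are $O(1/\mu)$, and those with $i,j\le r$ have exactly this order. Hence $[r]^2\subseteq E_1$.
- For $i,i'\le r$, the ratio $w_{ij}/w_{i'j}=z_i/z_{i'}$ has a finite positive limit. Hence the first $r$ rows of $E_l$ have equal length.

*Step 3: Induction over the layers.* Suppose that $\bar b_{ij}^\top\xi=0$ on $E_l$, as is true for $l=0$. By the rank condition, the orthogonal complements of $\{b_{ij}\}_{E_l}$ converge to that of $\{\bar b_{ij}\}_{E_l}$. Hence there are vectors $\eta\to\xi$ with $b_{ij}^\top\eta=0$ on $E_l$. Pairing (7) with $\eta$ gives
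$$\eta^\top u'+\sum_{(i,j)\notin E_l}w_{ij}(b_{ij}^\top\eta)(b_{ij}^\top u'+y_{ij})=\eta^\top e.\tag{8}$$

If $l<L$, divide (8) by one weight from the next class and take the limit. A combination of the numbers $(\bar b_{ij}^\top\xi)^2$ over $E_{l+1}\setminus E_l$, with positive coefficients, must vanish. Thus $\bar b_{ij}^\top\xi=0$ on $E_{l+1}$.

The induction therefore reaches $l=L$. The weights remaining in (8) then have finite limits $\bar w_{ij}\ge0$, and
$$1+\sum_{(i,j)\notin E_L}\bar w_{ij}(\bar b_{ij}^\top\xi)^2=0.$$
This is a contradiction. ∎

### B. Necessity

For the converse, we construct exact solutions of (2) whose weights separate a prescribed staircase from its complement.

*Proof of necessity in Theorem 1.* Suppose the rank is not locally constant for an admissible pair $(Q_0,E)$ with multiplier $Z_0$. Rank is lower semicontinuous, so it exceeds $\operatorname{rk}(x_0,Q_0,E)$ along a sequence $(x,Q)\to(x_0,Q_0)$.

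For each term of the sequence, let $T$ map $\xi\in\mathbb R^m$ to the symmetric matrix with entries $b_{ij}^\top\xi$ on $E$ and zero elsewhere. The smallest nonzero singular value $\sigma$ of $T$ tends to zero. Put $\delta=\sigma^4$, and assume $\delta<1$. Below, matrix entries refer to the basis $Q$, and $C$ denotes constants independent of the term.

*Step 1: Choice of eigenvalues.* Let $\tau$ be the number of diagonal pairs in $E$. Then $r\le\tau\le\kappa$, the set $E$ contains $[\tau]^2$, and it contains no pair with both indices above $\tau$. Let $\bar z_i$ and $\bar s_j$ be the eigenvalues of $Z_0$ and $S_0$ in the basis $Q_0$. Define
$$
z_i=\begin{cases}\bar z_i,&i\le r,\\ \delta^{\ell_1-\ell_i+1/2},&r<i\le\tau,\end{cases}
\qquad
s_j=\begin{cases}\delta^{p+1+\ell_1-j},&\tau<j\le\kappa,\\ \bar s_j,&j>\kappa.\end{cases}
$$
All exponents are positive. Thus $Q\operatorname{diag}(z,0)Q^\top\to Z_0$ and $Q\operatorname{diag}(0,s)Q^\top\to S_0$.

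Put $w_{ij}=w_{ji}=z_i/s_j$ for $i\le\tau<j$. Put $w_{ij}=\infty$ if $i,j\le\tau$, and $w_{ij}=0$ if $i,j>\tau$. For $\tau<j\le\kappa$, the equalities $\ell_1=\dots=\ell_r$ give
$$
w_{ij}=\begin{cases}\bar z_i\,\delta^{-p-1-(\ell_i-j)},&i\le r,\\ \delta^{-p-1/2-(\ell_i-j)},&r<i\le\tau.\end{cases}
$$
The weights with $j>\kappa$ are bounded. Since $(i,j)\in E$ exactly when $j\le\ell_i$, we obtain
$$w_{ij}\ge\delta^{-p-1/2}/C\ \text{ on }E,\qquad w_{ij}\le C\delta^{-p}\ \text{ off }E.\tag{9}$$
These thresholds are the same in all blocks.

*Step 2: Curves of exact solutions.* Let $Z',S'$ be symmetric matrices with
$$Z'_{ij}=-w_{ij}S'_{ij},\tag{10}$$
read as $S'_{ij}=0$ when $w_{ij}=\infty$. Let $K$ be skew-symmetric, with $K_{ij}=S'_{ij}/s_j$ for $i\le\tau<j$ and zero diagonal blocks. Let $Z'_+$ be the leading $\tau\times\tau$ block of $Z'$, and let $S'_-$ be the complementary diagonal block of $S'$. Define
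$$
\begin{aligned}
Z(t)&=e^{tK}\big((\operatorname{diag}z+tZ'_+)\oplus0\big)e^{-tK},\\
S(t)&=e^{tK}\big(0\oplus(\operatorname{diag}s+tS'_-)\big)e^{-tK}.
\end{aligned}
$$
For small $t$, these matrices are positive semidefinite and have zero product. Their derivatives at $t=0$ are $Z'$ and $S'$, by (10). Returning to the original basis, set
$$u(t)=k_{\rm d}(x)+\mathcal B(x)^*Z(t),\qquad W(t)=S(t)-A(x)-\mathcal B(x)u(t).$$
Then $W(0)\to W_0$ along the sequence, and $u(t)=k(x,W(t))$ by (2).

*Step 3: A direction of large sensitivity.* Let
$$M=I+\sum_{(i,j)\notin E}w_{ij}b_{ij}b_{ij}^\top.$$
By (9), $\|M\|\le C\delta^{-p}$. Take a unit vector $\xi_0\perp\ker T$ with $\|T\xi_0\|=\sigma$, and let $\xi$ minimize $\xi^\top M\xi$ over $\xi_0+\ker T$. Then
$$\|\xi\|\ge1,\qquad\|T\xi\|=\sigma,\qquad M\xi\perp\ker T.$$
Hence $M\xi=T^*Y$ for a symmetric matrix $Y$ supported on $E$, with $\|Y\|\le C\delta^{-p}\|\xi\|/\sigma$. Choose
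$$
(Z'_{ij},S'_{ij})=\begin{cases}(Y_{ij},\,-Y_{ij}/w_{ij}),&(i,j)\in E,\\(-w_{ij}b_{ij}^\top\xi,\;b_{ij}^\top\xi),&(i,j)\notin E.\end{cases}
$$
This satisfies (10). Along the curve from Step 2,
$$u'(0)=\sum_{i,j}Z'_{ij}b_{ij}=T^*Y-(M-I)\xi=\xi.$$
The matrix $W'(0)$ vanishes off $E$ and has entries $-Y_{ij}/w_{ij}-b_{ij}^\top\xi$ on $E$. By (9),
$$\|W'(0)\|\le C\frac{\delta^{1/2}}{\sigma}\|\xi\|+\sigma\le C\sigma\|u'(0)\|.$$
Any Lipschitz constant of $k$ near $(x_0,W_0)$ would therefore be at least $1/(C\sigma)$ for all late terms of the sequence. Since $\sigma\to0$, there is none. ∎

### C. Scalar Constraints and Double Eigenvalues

When all blocks have size one, an admissible staircase is a set of active constraints that contains the support of some multiplier. Theorem 1 then asks for constant rank on those sets. For the CBF quadratic program, it thus recovers the Lipschitz guarantee of [9], [10].

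For a single block, nullity at most one always gives nondegeneracy. The next case also has an explicit answer.

**Corollary 1** *(Double Eigenvalues).* *Consider a single block with $\kappa=2$ at $(x_0,W_0)\in\Omega$. The filter is stably Lipschitz there if and only if both of the following hold:*

1. *the dimension of the space $\mathcal L$ in (3) is unchanged by small perturbations of $x$ and $N$;*
2. *if that dimension is two, some multiplier has rank two.*

*Proof.* Item 1 is the rank condition for $E=[2]^2$. Assume it holds. Since $\mathcal L$ contains a positive definite matrix, $b_{11}\ne0$. This settles $E=\{(1,1)\}$, and it settles all staircases if $\dim\mathcal L=1$. If $\dim\mathcal L=3$, the input is nondegenerate.

There remains $E=\{(1,1),(1,2),(2,1)\}$ with $\dim\mathcal L=2$. Work on $\ker S_0$. By simultaneous diagonalization, $\mathcal L$ is spanned by two positive semidefinite rank-one matrices $P_1,P_2$. The rank on $E$ is $\dim\{Yq_1\mid Y\in\mathcal L\}$. It equals two except on the two lines $\ker P_i$, where it drops to one. Thus the condition fails exactly when some multiplier has its range in one of these lines, that is, when $Z\cdot P_i=0$ for some $i$.

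By (2), the multipliers are the positive semidefinite matrices on $\ker S_0$ with two prescribed values $Z\cdot P_1$ and $Z\cdot P_2$. One of them has rank two exactly when both values are positive. ∎

In example (4) at $x_2=0$, the multipliers are the positive semidefinite matrices with diagonal $(a_1,a_2)$. Corollary 1 therefore separates $a=(1,1)$ from $a=(1,0)$. The first case shows that the staircase rank condition is strictly weaker than nondegeneracy. In the second case every square staircase has constant rank, so testing only principal submatrices would miss the failure.

## IV. Lipschitz Continuity in the State Alone

Theorem 1 gives a sufficient condition for the feedback $k(\cdot,W_0)$ to be Lipschitz. We now show that this condition is also necessary for almost every fixed offset.

**Theorem 2** *(Exactness for Almost Every Offset).* *Suppose that $A$, $\mathcal B$, and $k_{\rm d}$ are locally Lipschitz and semialgebraic, or more generally definable in an o-minimal structure on the real field. There is a Lebesgue null set $\mathcal N$ of offsets with the following property. For every $(x,W)\in\Omega$ with $W\notin\mathcal N$, the feedback $k(\cdot,W)$ is Lipschitz near $x$ if and only if the staircase rank condition holds at $(x,W)$.*

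We use three standard facts about definable sets and maps [21], [22].

- **(F1)** A definable function on an open set is $C^1$ off a relatively closed definable set of lower dimension.
- **(F2)** For almost every parameter of a definable family, the fiber of the closure equals the closure of the fiber. This follows from Hardt's triviality theorem.
- **(F3)** A definable set has a finite definable $C^1$ stratification satisfying Whitney's condition (a). The critical values of a definable $C^1$ map form a null set.

Our use of (F3) follows the approach to nonsmooth Sard theorems in [23].

*Proof.* By Theorem 1, it suffices to show that, for $W$ outside a null set, Lipschitz continuity in $x$ implies joint Lipschitz continuity. Let $F$ be a component of $k$. It is definable, and it is continuous by Lemma 1.

Let $\Omega_0$ be the open dense set from (F1) on which $F$ is $C^1$. On $\Omega_0$, write the unit normal to the graph as
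$$\nu=(\nu_x,\nu_W,\nu_0)=\frac{(\nabla_xF,\nabla_WF,-1)}{\sqrt{1+\|\nabla F\|^2}},$$
and let $\Gamma$ be the set of triples $(x,W,\nu)$. Stratify the graph of $F$ as in (F3). Include in $\mathcal N$ the exceptional parameters $W$ of (F2) for $\Gamma$, and the critical values of the projection of each stratum onto the $W$ coordinates. Do this for every component $F$.

Suppose that $W\notin\mathcal N$ and $F$ is not Lipschitz near $(x,W)$. Almost every segment meets the complement of $\Omega_0$ in finitely many points. Since $F$ is continuous, $\nabla F$ must be unbounded near $(x,W)$. Thus $(x,W,\nu)\in\overline\Gamma$ for some unit vector $\nu$ with $\nu_0=0$.

By Whitney's condition (a), $\nu$ is normal to the stratum through $(x,W,F(x,W))$. If $\nu_x=0$, then $\nu_W\ne0$ annihilates the projected tangent space of that stratum, which makes $W$ a critical value. Hence $\nu_x\ne0$.

By (F2), $(x,W,\nu)$ is a limit of points of $\Gamma$ with the same offset $W$. Along these points, $\|\nabla_xF\|=\|\nu_x\|/|\nu_0|\to\infty$. Therefore $F(\cdot,W)$ is not Lipschitz near $x$. ∎

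**Remark 1** *(Exceptional offsets).* The null set cannot be dropped, and it may contain $W=0$. For instance, replace $H$ in (4) by $\operatorname{diag}(x_1,x_2)$ and take $a=(1,0)$. The feedback is then Lipschitz, but the condition fails if the constraint is treated as a single block. Treating it as two scalar blocks restores the condition.

## V. Arbitrary Desired Controllers

A safety filter is often designed before the desired controller is known. For scalar constraints, constant gradients give a Lipschitz filter for every desired controller, however dependent those gradients are. A single matrix inequality is much more rigid. The reason is the following fact from linear algebra.

For subspaces $\mathcal L\subseteq\mathbb S^\kappa$ and $U\subseteq\mathbb R^\kappa$, let $\mathcal L_U$ consist of the members of $\mathcal L$ whose range lies in $U$.

**Lemma 2** *(Rigidity of Matrix Subspaces).* *Suppose that $\mathcal L$ contains a positive definite matrix and that $\dim\mathcal L_U$ depends only on $\dim U$. Then $\dim\mathcal L=1$ or $\mathcal L=\mathbb S^\kappa$.*

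*Proof.* Let $P$ be a nonzero positive semidefinite member of $\mathcal L$ of least rank $j$, and let $U_0$ be its range. Then $\mathcal L_{U_0}=\mathbb RP$. Otherwise, moving from $P$ along an independent member of $\mathcal L_{U_0}$ would reach a nonzero positive semidefinite matrix of smaller rank. If $j=\kappa$, this gives $\dim\mathcal L=1$.

Let $j<\kappa$. For every $j$-dimensional $U$, the space $\mathcal L_U$ is a line, and so it varies continuously with $U$. The set of $U$ for which this line has a positive semidefinite generator is closed. It is also open, because such a generator has $j$ positive eigenvalues, by minimality of $j$. The Grassmannian is connected. Hence every member of $\mathcal L$ of rank at most $j$ is semidefinite.

Take two distinct hyperplanes $U_1,U_2$ of a $(j+1)$-dimensional subspace $V$, with positive semidefinite generators $P_1,P_2$. For $t>0$, the form $P_1-tP_2$ is positive on the line $V\cap U_2^\perp$ and negative on the line $V\cap U_1^\perp$. Being indefinite, it has rank $j+1$. Its inertia on $V$ is therefore independent of $t$.

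The form has $j$ positive eigenvalues for small $t$ and $j$ negative eigenvalues for large $t$. Thus $2j\le j+1$, so $j=1$. Then $\mathcal L$ contains every symmetric rank-one matrix, and $\mathcal L=\mathbb S^\kappa$. ∎

**Theorem 3** *(Necessity of Nondegeneracy).* *Consider (1) with a single block, and let $(x_0,W_0)\in\Omega$. The filter is stably Lipschitz there for every locally Lipschitz desired controller if and only if at least one of the following holds:*

1. *every feasible input at $(x_0,W_0)$ is nondegenerate;*
2. *$\operatorname{rank}\mathcal B(x)\le1$ for all $x$ near $x_0$.*

*More precisely, if item 2 fails and $k_{\rm d}(x_0)$ is a degenerate feasible input, then the filter is not stably Lipschitz at $(x_0,W_0)$.*

*Proof.* Item 1 implies the staircase rank condition. So does item 2: every nonempty admissible staircase contains $(1,1)$, and $b_{11}\ne0$, so its rank is one nearby. Sufficiency follows from Theorem 1.

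Now let $k_{\rm d}(x_0)$ be feasible and degenerate, and suppose the filter is stably Lipschitz. We prove item 2. The space $\mathcal L$ in (3) is proper and contains a positive definite matrix, so $\kappa\ge2$. Since $Z_0=0$ is a multiplier, every orthonormal basis of $\ker S_0$ and every staircase in $[\kappa]^2$ occur in an admissible pair.

Let $U$ be a $j$-dimensional subspace of $\ker S_0$, and choose the basis so that its last $j$ vectors span $U$. For the staircase
$$E=\{(i,i')\in[\kappa]^2\mid\min(i,i')\le\kappa-j\},$$
we have $\operatorname{rk}(x_0,Q,E)=\dim\mathcal L-\dim\mathcal L_U$. By Theorem 1, $\dim\mathcal L_U$ is locally constant in $U$, and hence depends only on $j$. Lemma 2 gives $\dim\mathcal L=1$.

Next apply the rank condition to $[\kappa]^2$, and fix $x$ near $x_0$. The map $v\mapsto N^\top(\mathcal B(x)v)N$ has rank one for an open set of matrices $N\in\mathbb R^{p\times\kappa}$, since this rank depends only on the column space of $N$. Its $2\times2$ minors are polynomials in $N$, so they vanish identically. Because $\kappa\ge2$, the vectors $\mathcal B(x)^*(qq^\top)$, $q\in\mathbb R^p$, are pairwise dependent. The matrices $qq^\top$ span $\mathbb S^p$, so $\operatorname{rank}\mathcal B(x)\le1$. ∎

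Theorem 3 differs from the necessity results in [13], [14], which require Lipschitz behavior of the multiplier. Here only the input is required to be Lipschitz.

## VI. The Role of Actuation

### A. Underactuated Corners

The next result concerns the exponential CBF-SDP of [2] with no offset. It shows that the obstruction in Theorem 3 occurs inside the safe set.

**Theorem 4** *(Loss of Lipschitz Continuity).* *Let $f$, $g$, and $k_{\rm d}$ be $C^1$, and let $H$ be a $C^2$ exponential MCBF. Let $x_0\in\mathcal C$, and let the $\kappa$ columns of $N$ be an orthonormal basis of $\ker H(x_0)$. Suppose that:*

1. *(transversal corner) the map $\xi\mapsto N^\top DH(x_0)[\xi]N$ is onto $\mathbb S^\kappa$;*
2. *(several inputs) the matrices $N^\top B_l(x_0)N$ span a space of dimension at least two;*
3. *(underactuation) $m<\kappa(\kappa+1)/2$;*
4. *(outward desired motion) $N^\top\dot H(x_0,k_{\rm d}(x_0))N\prec0$.*

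*Then, for every sufficiently large gain $c$, there is a state $x_c$ in the interior of $\mathcal C$ such that $k(\cdot,0)$ is not Lipschitz on any neighborhood of $x_c$. Moreover, $x_c\to x_0$ as $c\to\infty$.*

*Proof.* *Step 1: Locating $x_c$.* Let
$$G_c(x)=H(x)+\dot H(x,k_{\rm d}(x))/c.$$
In a basis adapted to $\ker H(x_0)$, take the Schur complement of the block that is positive definite at $(x,1/c)=(x_0,0)$. This complement is $C^1$ in $(x,1/c)$ and vanishes at $(x_0,0)$. Its derivative in $x$ there is the map in item 1.

The implicit function theorem gives $x_c\to x_0$ such that $G_c(x_c)\succeq0$ has nullity $\kappa$. Choose orthonormal kernel bases $N_c\to N$ and define
$$\Theta\xi=cN_c^\top DG_c(x_c)[\xi]N_c,\qquad\mathcal B_0v=N_c^\top(\mathcal B(x_c)v)N_c.$$
For large $c$, the map $\Theta$ is onto and
$$2\le\operatorname{rank}\mathcal B_0<\kappa(\kappa+1)/2.\tag{11}$$

By item 4 and Finsler's lemma, $c_1H(x_0)-\dot H(x_0,k_{\rm d}(x_0))\succ0$ for some $c_1$. For large $c\ge c_1$, continuity gives
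$$cH(x_c)=cG_c(x_c)-\dot H(x_c,k_{\rm d}(x_c))\succeq c_1G_c(x_c)-\dot H(x_c,k_{\rm d}(x_c))\succ0.$$
Thus $x_c$ is interior to $\mathcal C$. Increasing the gain preserves strict feasibility on $\mathcal C$, so $(x_c,0)\in\Omega$. Hence the range of $\mathcal B_0$ contains a positive definite matrix.

*Step 2: Rescaling at $x_c$.* Fix such a gain. For $W\in\mathbb S^\kappa$, let $k_0(W)$ be the least-norm $v$ with $W+\mathcal B_0v\succeq0$. We claim that, for every $\xi\in\mathbb R^n$,
$$\lim_{t\downarrow0}\frac{k(x_c+t\xi,0)-k_{\rm d}(x_c+t\xi)}{t}=k_0(\Theta\xi).\tag{12}$$
The quotient is the least-norm $v$ satisfying an inequality of the form
$$\frac ct\,G_c(x_c)+c\,DG_c(x_c)[\xi]+\mathcal B(x_c)v+o(1)\succeq0,$$
where the error is uniform for bounded $v$. Compressing by $N_c$ shows that limit points of feasible vectors satisfy $\Theta\xi+\mathcal B_0v\succeq0$. Conversely, every $v$ with $\Theta\xi+\mathcal B_0v\succ0$ is feasible for small $t$, by Finsler's lemma. Such vectors exist and are dense in the limiting feasible set. The least-norm points therefore converge, which proves (12).

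*Step 3: Contradiction.* If $k(\cdot,0)$ were Lipschitz near $x_c$, then (12) would make $k_0\circ\Theta$ Lipschitz. Since $\Theta$ is onto, $k_0$ would be Lipschitz.

But $k_0$ is the filter (1) with constant data $A=0$, $\mathcal B=\mathcal B_0$, and $k_{\rm d}=0$. By (11), its desired input is feasible and degenerate at $W=0$, and $\operatorname{rank}\mathcal B_0\ge2$. This contradicts Theorem 3. ∎

The four hypotheses persist, at a nearby corner, under small $C^1$ perturbations of $f,g,k_{\rm d}$ and small $C^2$ perturbations of $H$. They hold for (4) at the origin with $a=(1,1)$. That filter is Lipschitz at $c=1$, so the restriction to large gains is needed.

### B. Fully Actuated Systems

With full actuation, large gains have the opposite effect. The proof uses the classical genericity of transversality [12].

**Proposition 1** *(Full Actuation).* *Let $H$ be $C^\infty$, let $f,g,k_{\rm d}$ be locally Lipschitz, and let $g(x)$ have rank $n$ everywhere. For almost every $W$, the barrier $\tilde H=H+W$ has the following property. For each compact $\mathcal X\subseteq\{\tilde H\succeq0\}$ and all sufficiently large gains, its exponential CBF-SDP is strictly feasible and Lipschitz near every point of $\mathcal X$.*

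*Proof.* By the parametric transversality theorem, for almost every $W$ the map $\tilde H$ is transversal to every manifold of matrices with fixed block ranks. The normal space of such a manifold at $X$ is $\{Y\mid XY=0\}$. Since $g$ has rank $n$, we obtain
$$\tilde H(x)Y=0,\quad\mathcal B(x)^*Y=0\quad\Longrightarrow\quad Y=0.\tag{13}$$

At each $x\in\mathcal X$, some input therefore makes $\dot H$ positive definite on $\ker\tilde H(x)$. By Finsler's lemma and compactness, a fixed finite set of inputs contains a strictly feasible one for every $x\in\mathcal X$ and every large $c$. Hence the filtered inputs are bounded on $\mathcal X$, uniformly in large $c$.

Suppose the filtered input is degenerate along a sequence of states in $\mathcal X$ and gains $c\to\infty$. Choose unit matrices $Y$ with $SY=0$ and $\mathcal B(x)^*Y=0$. Since $S/c-\tilde H(x)\to0$, a subsequential limit contradicts (13). Thus the filtered input is nondegenerate on $\mathcal X$ for large $c$, and Theorem 1 applies. ∎

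## VII. Applications

### A. Linear Systems

For a linear system with affine scalar CBFs, linear decay rates, and an affine desired controller, the filter is piecewise affine [24]. This fails for affine MCBFs, and uniqueness of trajectories can fail with it.

In (4) with $c=1$ and $a=(1,0)$, the quantity $s_2$ depends only on $x_2$. By (5),
$$\dot x_2=-x_2+s_2=|x_2|^{2/3}(1+o(1)).$$
The reciprocal of the right side is integrable at zero. The origin is thus a closed-loop equilibrium from which solutions can depart after any waiting time. These solutions remain safe by [2], but the initial state does not determine the trajectory.

### B. Spectrahedral Safe Sets

The elliptope considered in [2] consists of the positive semidefinite $3\times3$ matrices with unit diagonal. At the vertex $H=\mathbf 1\mathbf 1^\top$, the kernel is $\mathbf 1^\perp$ and $\kappa=2$.

A symmetric matrix whose compression to $\mathbf 1^\perp$ vanishes has the form $\mathbf 1y^\top+y\mathbf 1^\top$. If its diagonal is zero, then $y=0$. The map in item 1 of Theorem 4 is therefore injective between three-dimensional spaces, so this corner is transversal.

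Consider any $C^1$ two-input system for which this $H$ is an exponential MCBF and $g$ has rank two at the vertex. If a $C^1$ desired controller pushes outward there in the sense of item 4, then the filter fails to be locally Lipschitz for all large gains.

### C. Connectivity Maintenance

Consider single-integrator robots with unconstrained inputs and a graph Laplacian $L(x)$ with smooth edge weights. The weights used in [2] would need smoothing at the communication radius.

Let the columns of $V$ be an orthonormal basis of $\mathbf 1^\perp$. Stack the connectivity barrier $V^\top L(x)V-\varepsilon I$ with the scalar collision barriers. Proposition 1 applies to almost every block-diagonal offset $W\prec0$. Such an offset can be arbitrarily small, and it only shrinks the safe set. On each compact subset of the resulting safe set, all sufficiently large gains give a feasible and locally Lipschitz filter, including at states where Laplacian eigenvalues merge.

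## VIII. Conclusion

For locally Lipschitz and strictly feasible data, the staircase rank condition characterizes Lipschitz continuity of the CBF-SDP jointly in the state and an offset. For semialgebraic data and almost every offset, it also characterizes Lipschitz continuity of the feedback itself. It certifies degenerate filters for a given desired controller, shows when nondegeneracy is unavoidable, and identifies a persistent high-gain obstruction at underactuated corners.

The condition is explicit for a single block of nullity at most two. In general it ranges over all multipliers and admissible bases, and we do not claim an efficient test. Finding such tests for structured problems remains open, as does deciding when trajectories stay unique after Lipschitz continuity is lost.
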